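# How Many Strategies to Success? Learning Combinatorial Logit Adversaries in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A logit attacker with linear utilities who strikes one target can be learned from three defender strategies. We study logit attackers with additive utilities who choose a path, a matching, or any other set from a known and possibly exponentially large family. For a full-dimensional coverage space, identifying linear utilities takes exactly ⌈γ⌉+1 strategies, where γ is the density of a matroid defined by the family. With this many strategies, however, learning can require exponentially many observed attacks, even if the strategies are randomly perturbed.

Our main result is that three more strategies remove the obstacle. Any ⌈γ⌉+4 randomly perturbed strategies allow uniform learning from polynomially many attacks, provided that γ, the family's circuit imbalance and the relative noise level are constants, and an inverse-polynomial variance condition holds. On acyclic networks with no constant or perfectly correlated targets, this means seven perturbed strategies, or four designed ones, whatever the size of the network.

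## 1 Introduction

Security agencies observe many attacks but change their strategies rarely. Haghtalab et al. [2016] showed that such data can suffice. If an attacker picks one of $n$ targets by a logit rule with linear utilities, then polynomially many responses to three sufficiently different strategies predict the response to every strategy. The three need not be designed for learning, and random ones will do.

Many attackers do more than pick a target. A smuggler chooses a route, an intruder chains exploits, and a poacher visits several sites. The number of possible attacks can then be exponential, and most will never be observed. Moreover, the effect of covering one target is confounded with the effects of covering all targets that are used along with it.

Does a constant number of strategies still suffice? And can they still be nearly arbitrary strategies, played for other purposes?

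### 1.1 Our Results

We assume throughout that the attacker follows a logit rule, that utilities add over the parts of an attack, and that the coverage space has nonempty interior.

First, we explain the number three. Every family of attacks defines a matroid on the targets. If its density is $\gamma$, then exactly $\lceil d\gamma\rceil+1$ strategies are needed to identify polynomial utilities of degree at most $d$ from exact responses (Theorem 3.9). For single-target attacks $\gamma=n/(n-1)$, which gives three when $d=1$.

Our main result concerns finite samples and linear utilities. Let the defender choose $\lceil\gamma\rceil+4$ strategies in any way, even adaptively, and perturb them at random. Then polynomially many attacks suffice to predict the probability of every attack under every strategy within a factor $e^{\pm\epsilon}$ (Theorem 3.1). We need a variance condition, which generalizes the assumption that no target is attacked too rarely. The degree of the polynomial depends on $\lceil\gamma\rceil$, on the relative size of the perturbation, and on the circuit imbalance of the family, which is 1 for paths.

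For paths in an acyclic network with $n$ edges, the picture is as follows (Section 3.4). Here no target is on every path, no two targets are perfectly correlated, every edge is used with inverse-polynomial probability, and the relative noise level is constant.

| Strategies | Worst-case number of attacks |
|---|---|
| 3, chosen in any way | no number suffices |
| 4, designed | $\mathrm{poly}(n)$ |
| 4, perturbed | $2^{\Omega(n)}$ |
| 5, perturbed | $n^{O(\log n)}$ |
| 7, perturbed | $\mathrm{poly}(n)$ |

The technical core is an inverse-polynomial bound on the least singular value of the columnwise tensor (Khatri–Rao) product of a fixed tight frame without short vectors and a random matrix with a *constant* number of rows (Theorem 3.4).

### 1.2 Related Work

The closest work is that of Haghtalab et al. [2016]. Wu et al. [2022] extend it to normal-form Stackelberg games. They use one strategy per leader action, and their sample bound grows with the inverse probability of the rarest follower action, which is exponential in our setting. Sinha et al. [2016] give PAC guarantees, which hold on the distribution of strategies that produced the data.

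Logit choice among paths is the recursive logit model of Fosgerau et al. [2013]. Mai et al. [2023] optimize against such an attacker when its utilities are known, and Wang et al. [2020] train models of network attackers empirically.

Our exact count is an application of the matroid partition theorem [Edmonds, 1965]. Its network case uses the covering by three cotrees behind the 8-flow theorem [Jaeger, 1979], and the same generic rank question arises for parallel redrawings of graphs [Whiteley, 1996]. These results do not bound singular values.

Smoothed bounds for Khatri–Rao products are due to Bhaskara et al. [2014; 2024], who perturb both factors. Here one factor is dictated by the game and may have dependent triples of columns. Our proof borrows four ideas:

- the pigeonhole over scales in hierarchical nets [Bhaskara et al., 2024];
- counting connected sets through a random experiment [Kesten, 1982; Easo et al., 2024];
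- Maurey's sampling argument [Pisier, 1981];
- rescaling vectors to equalize their leverage [Barthe, 1998; Forster, 2002].

## 2 Preliminaries

There is a set $E$ of $n\ge2$ *sites* and a known family of *attacks* $\Omega\subseteq\{0,1\}^E$. The sites in a nonempty set $T\subseteq E$ are *targets*, which the defender can cover. Each target belongs to some attack but not to all. The coverage space $\mathcal P\subseteq[0,1]^T$ has nonempty interior, as it does under a positive budget on $\sum_tp_t$. Vectors indexed by $T$ are padded with zeros, $\circ$ is the coordinatewise product, and $\|\cdot\|$ is the Euclidean norm.

Site $t$ has an unknown utility function $u_t$, which is constant if $t\notin T$. Write $u(p)=(u_t(p_t))_{t\in E}$. Under strategy $p$, the defender observes independent attacks drawn from
$$D^p(a)\propto e^{\langle u(p),a\rangle},\qquad a\in\Omega .$$
Utilities are *linear* if $u(p)=w\circ p+c$. An estimate $\hat D$ *uniformly learns* the attacker within $\epsilon$ if $e^{-\epsilon}\le \hat D^p(a)/D^p(a)\le e^\epsilon$ for all $p\in\mathcal P$ and $a\in\Omega$. Throughout, $\epsilon,\delta\in(0,1)$.

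**The matroid.** Let $Z=\mathrm{span}\{a-a':a,a'\in\Omega\}$. Let $A$ be a matrix whose rows are an orthonormal basis of $Z$, and let $A_t$ be its columns. Adding $v$ to the utility vector leaves the response unchanged if and only if $Av=0$. More generally,
$$\text{adding } v \text{ changes each attack probability by a factor within } e^{\pm\sqrt n\,\|Av\|},\tag{1}$$
because $|\langle v,a-a'\rangle|\le\sqrt n\|Av\|$.

Let $r(J)$ be the rank of the columns in $J$. The words *independent* and *basis* refer to these columns. Since $A_t\ne0$ for every target, we can define the *density*
$$\gamma=\max_{\emptyset\ne J\subseteq T}|J|/r(J).$$
The matroid partition theorem [Edmonds, 1965] states that a finite family of vectors splits into $k$ independent sets if and only if $|J|\le k\,r(J)$ for every subfamily $J$. Hence $T$ splits into $\lceil\gamma\rceil$ independent sets.

The *circuit imbalance* $\kappa\ge1$ is the largest ratio $|\det A_B|/|\det A_{B'}|$ over bases that differ in at most one element (see Ekbatani et al. [2022]). It equals 1 when $Z$ is the kernel of a totally unimodular matrix. By Cramer's rule, the entries of $A_B^{-1}A$ are at most $\kappa$ in absolute value. Since $AA^\top=I$, the operator norm of $A_B^{-1}$ is at most $\kappa n$. Thus
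$$\|Av\|\ge\|v\|/(\kappa n)\quad\text{if $v$ has independent support.}\tag{2}$$

**The variance condition.** In all sample upper bounds we assume that each strategy $p$ that is played satisfies
$$\mathrm{Var}_{a\sim D^p}\langle v,a\rangle\ge\rho\|v\|^2\quad\text{for all }v\in Z.\tag{3}$$
On a network, (3) holds whenever each edge is used with probability at least $\rho$ (Section 3.4). Individual paths may be exponentially unlikely.

**Perturbed strategies.** Fix $p^0$ and $\nu\in(0,1]$ with $p^0+\nu[-1,1]^T\subseteq\mathcal P$, and fix $\sigma\in(0,1]$. Random vectors $x^1,\dots,x^k\in[-1,1]^T$ are *$\sigma$-smooth* if, given everything that happened before $x^i$ is drawn, its coordinates are independent with densities at most $1/\sigma$. We then call $p^0$ and $p^i=p^0+\nu x^i$ a sequence of $k+1$ *$(\nu,\sigma)$-perturbed strategies*.

For example, the defender may use past data to pick any strategy within $\nu/2$ of $p^0$ in each coordinate, and then add uniform noise of width $\sigma\nu$ to each coordinate.

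## 3 Theoretical Results

Section 3.1 reduces the learning of linear utilities to a least singular value bound, which Section 3.2 proves. Section 3.3 gives the exact number of strategies needed for identification. Section 3.4 treats networks, and Section 3.5 turns predictions into a defender strategy.

### 3.1 Linear Utility Functions

**Theorem 3.1.** *Let the utilities be linear, and play $\lceil\gamma\rceil+4$ strategies that are $(\nu,\sigma)$-perturbed and satisfy (3). There is a constant $C$, depending only on $\lceil\gamma\rceil$, $\kappa$ and $\sigma$, such that*
$$m=\frac{(n/\delta)^C}{(\rho\nu\epsilon)^2}$$
*attacks per strategy suffice to uniformly learn the attacker within $\epsilon$, with probability at least $1-\delta$.*

A defender who designs the strategies needs three fewer.

**Theorem 3.2.** *Let the utilities be linear, and split $T$ into $k=\lceil\gamma\rceil$ independent sets $I_1,\dots,I_k$. Play $p^0$ and $p^i=p^0+\nu\mathbf 1_{I_i}$, and assume (3). Then $O\big(k\kappa^2n^4\log(kn/\delta)/(\rho\nu\epsilon)^2\big)$ attacks per strategy suffice to uniformly learn the attacker within $\epsilon$, with probability at least $1-\delta$.*

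In both theorems $\nu$ may be inverse polynomial, so the defender can stay close to a trusted strategy $p^0$. If $\nu\|w\|_1\le1$, attack probabilities change by a factor of at most $e$. Condition (3) at $p^0$ then implies it, with $\rho/e$, at the other strategies.

Each strategy reveals $Au(p)$, so each difference of strategies reveals $A(w\circ(p^i-p^0))$. The natural measure of how different the strategies are is therefore
$$\lambda=\min_{w\in\mathbb R^T,\ \|w\|=1}\Big(\sum_{i=1}^k\big\|A\big(w\circ(p^i-p^0)\big)\big\|^2\Big)^{1/2}.$$

**Lemma 3.3.** *Let the utilities be linear, let $\lambda_0\in(0,1]$, and let $p^0,\dots,p^k$ be possibly adaptive strategies satisfying (3). There is an estimator that uses $O\big(kn^2\log(kn/\delta)/(\rho\lambda_0\epsilon)^2\big)$ attacks per strategy and, outside an event of probability $\delta$, uniformly learns the attacker within $\epsilon$ whenever $\lambda\ge\lambda_0$.*

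*Proof.* Let $\zeta=\epsilon\lambda_0/(3\sqrt{kn})$. Let $v^i$ be the projection of $u(p^i)$ on $Z$, and let $\bar a^i$ be the average observed attack under $p^i$. Consider the convex function
$$v\mapsto\log\sum_{a\in\Omega}e^{\langle v,a\rangle}-\langle v,\bar a^i\rangle,\qquad v\in Z.$$
Its gradient at $v^i$ is the true mean attack minus $\bar a^i$. By Hoeffding's inequality, with probability $1-\delta$ this has norm at most $\rho\zeta/6$ for every $i$.

Its Hessian is the covariance of the attack. By (1) and (3), the Hessian is at least $\rho/e$ on $Z$ within distance $\zeta$ of $v^i$. At distance exactly $\zeta$, the function therefore exceeds its value at $v^i$ by at least $\rho\zeta^2/(2e)-\rho\zeta^2/6>0$. So it has a minimizer $\hat v^i$, and $\|\hat v^i-v^i\|\le\zeta$.

Let $\hat w$ be the least squares solution of the equations $A(\hat w\circ(p^i-p^0))=A(\hat v^i-\hat v^0)$. The true $w$ has residual at most $2\sqrt k\zeta$, so $\|\hat w-w\|\le2\sqrt k\zeta/\lambda_0$. Output $\hat u(p)=\hat v^0+\hat w\circ(p-p^0)$. For every $p$,
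$$\|A(\hat u(p)-u(p))\|\le\zeta+2\sqrt k\zeta/\lambda_0\le\epsilon/\sqrt n,$$
and (1) finishes the proof. □

*Proof of Theorem 3.2.* By (2), $\lambda\ge\nu/(\kappa n)$. Apply Lemma 3.3. □

For perturbed strategies, we bound $\lambda$ through the following theorem.

**Theorem 3.4.** *Let $(b_t)_{t\in T}$, with $|T|\le n$, be vectors such that $\sum_tb_tb_t^\top=I$ and $\|b_t\|^2\ge\alpha>0$ for all $t$. Let $x^1,\dots,x^k$ be $\sigma$-smooth, and suppose $(k-2)\alpha>1$. There is $C=C(k,\alpha,\sigma)$ such that, with probability at least $1-\delta$,*
$$\Big(\sum_{i=1}^k\Big\|\sum_tw_tx^i_tb_t\Big\|^2\Big)^{1/2}\ge(\delta/n)^C\|w\|_\infty\quad\text{for all }w\in\mathbb R^T.$$

The columns of $A$ may be short, so they must be rescaled first. The point of the next lemma is that polynomially bounded weights suffice. Write $g=\lceil\gamma\rceil$, and let $L$ be the span of the columns $A_t$ with $t\in T$.

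**Lemma 3.5.** *Let $0<\alpha<1/g$. There are weights $1\le y_t\le n^{C}$, with $C=C(g,\alpha,\kappa)$, with the following property. If $G=\sum_{t\in T}y_tA_tA_t^\top$, viewed as an operator on $L$, then the vectors $b_t=\sqrt{y_t}\,G^{-1/2}A_t$ satisfy $\|b_t\|^2\ge\alpha$ for all $t\in T$.*

*Proof.* Here bases are bases of $T$, and determinants are taken in $L$. All such bases extend to bases of $E$ by one common set of columns. Two bases that differ in $j$ elements are linked by $j$ exchanges, so their absolute determinants are within a factor $\kappa^j$.

Write $y^B=\prod_{t\in B}y_t$. By the Cauchy–Binet formula, $\det G=\sum_B(\det A_B)^2y^B$. Minimize $\log\det G-\alpha\sum_t\log y_t$ over $y\in[1,\infty)^T$. A minimizer exists, because $g$ bases cover $T$ and so one of them has $y^B\ge(y^T)^{1/g}$.

At the minimizer, draw a basis $B$ with probability proportional to $(\det A_B)^2y^B$. The derivative of $\log\det G$ in $\log y_t$ equals both $\|b_t\|^2$ and $\Pr[t\in B]$. Optimality gives
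$$\|b_t\|^2=\Pr[t\in B]\ge\alpha,\quad\text{with equality if }y_t>1.$$

It remains to bound the weights. Choose $K\ge1$ large, and then $\theta\in(0,1/2]$ small, so that
$$\alpha K^\theta+5\kappa K^{-1/4}<1/g.\tag{4}$$
Let $H(h)=\{t:y_t\ge h\}$, and let $h_0>0$ maximize $h^\theta|H(h)|$. If $h_0\le K$, then $\max_ty_t^\theta\le K^\theta n$ and we are done.

Suppose $h_0>K$, and put $H=H(h_0)$ and $H'=H(h_0/K)$. All weights in $H'$ exceed 1, so
$$\mathbb E|B\cap H'|=\alpha|H'|\le\alpha K^\theta|H|.$$
The choice of $h_0$ also gives
$$\sum_{t\notin H'}y_t\le\int_0^{h_0/K}|H(h)|\,dh\le2h_0|H|K^{-1/2}.$$

For each basis $B$, choose a minimal $U\subseteq H\setminus B$ such that $(B\cap H')\cup U$ spans $H$, and put $j(B)=|U|$. Then
$$|H|/g\le r(H)\le|B\cap H'|+j(B).\tag{5}$$
The set $(B\cap H')\cup U$ is independent. Extend it by elements of $B$ to a basis $B'=(B\cup U)\setminus V$, where $V\subseteq B\setminus H'$ and $|V|=|U|$. If $j(B)=j$, then $\Pr[B]\le(\kappa^2/h_0)^jy^V\Pr[B']$. The triple $(B',U,V)$ determines $B$. Summing over triples,
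$$\Pr[j(B)=j]\le\frac{X^j}{(j!)^2},\qquad X=2\kappa^2|H|^2K^{-1/2}.$$
Hence $\mathbb E\,j(B)\le\log\mathbb E\,e^{j(B)}\le2\sqrt{eX}\le5\kappa|H|K^{-1/4}$. Taking expectations in (5) now contradicts (4). □

*Proof of Theorem 3.1.* Take $k=g+3$ and $\alpha=1/(g+\frac12)$, so that $\alpha<1/g$ and $(k-2)\alpha>1$. The vectors of Lemma 3.5 satisfy the hypotheses of Theorem 3.4, and
$$A(w\circ x^i)=G^{1/2}\sum_t\frac{w_t}{\sqrt{y_t}}\,x^i_tb_t .$$
Applying (2) to a basis of $T$ shows that $G\succeq(\kappa n)^{-2}I$ on $L$. So with probability $1-\delta/2$,
$$\lambda\ge\frac{\nu\,(\delta/2n)^{C'}}{\kappa n\sqrt{n\max_ty_t}}\ge\nu(\delta/n)^{C''},$$
where $C'$ and $C''$ depend only on $g$, $\kappa$ and $\sigma$. Apply Lemma 3.3 with failure probability $\delta/2$. □

### 3.2 The Least Singular Value

A direct union bound over vectors $w$ pays a factor $n$ for the location of each large coordinate. Each coordinate has only $k$ random numbers to offset this, and the outcome is merely quasi-polynomial. We instead grow a cluster from the largest coordinate, and add only coordinates that interact with it.

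Strong interactions are few, so their locations are cheap to specify. A weakly interacting coordinate is more expensive. But its vector is far from the span of the earlier ones, so it contributes an additional direction of randomness. The two extra rows in the condition $(k-2)\alpha>1$ pay for these coordinates.

Write $(k-2)\alpha=1+3\beta$. For $S\subseteq T$, let $P_S$ be the orthogonal projection on the span of $\{b_t:t\in S\}$. Define the *overlap* $o_t(S)=\|P_Sb_t\|^2$. It lies in $[0,1]$, is nondecreasing in $S$, and satisfies
$$\sum_to_t(S)=\operatorname{tr}P_S\le|S|.\tag{6}$$

A *cluster rooted at $s$* consists of a set $S\ni s$, a subset $W\subseteq S\setminus\{s\}$, and nonzero integer labels $(\ell_t)_{t\in S}$. We require that $S$ can be ordered, starting with $s$, so that every later element $t$, with set of predecessors $S'$, satisfies
$$o_t(S')\ge\alpha/2\ \text{ if }t\notin W,\qquad \ell_t^{-2}\le o_t(S')<\alpha/2\ \text{ if }t\in W.$$
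For a cluster, put $F=\sum_{t\in S}\log|\ell_t|$ and $F_W=\sum_{t\in W}\log|\ell_t|$.

**Lemma 3.6.** *There is $\mu=\mu(\alpha,\beta)\in(0,1)$ such that, for every root $s$,*
$$\sum_{\text{clusters rooted at }s}\mu^{|S|}e^{-(1+\beta)F-2F_W}\le1 .$$

*Proof.* Mark the targets independently. For each nonzero integer $\ell$, a target gets a *strong* mark with label $\ell$ with probability $\mu_0|\ell|^{-1-\beta}$, and a *weak* mark with label $\ell$ with probability $\mu_0|\ell|^{-3-\beta}$. Otherwise it is unmarked.

Call $t$ *admissible for $S$* if it is strong and $o_t(S)\ge\alpha/2$, or if it is weak with a label satisfying $\ell^2o_t(S)\ge1$. For $0<o\le1$ we have $\sum_{|\ell|\ge o^{-1/2}}|\ell|^{-3}\le3o$. So for small enough $\mu_0=\mu_0(\alpha,\beta)$, the marking is well defined and $t$ is admissible for $S$ with probability at most $o_t(S)/2$.

Start from $\{s\}$ and add admissible targets until none remains. For a given cluster, consider the event that:

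- the targets in $W$ are weak and those in $S\setminus W$ are strong, with the cluster's labels;
- no target outside $S$ is admissible for $S$.

By monotonicity of overlaps, on this event the process ends exactly at $S$. Distinct clusters therefore have disjoint events. By (6), the event has probability at least
$$\mu_0^{|S|}e^{-(1+\beta)F-2F_W}\prod_{t\notin S}\big(1-o_t(S)/2\big)\ge(\mu_0/e)^{|S|}e^{-(1+\beta)F-2F_W}.$$
Take $\mu=\mu_0/e$. □

Coordinates outside a cluster have small effects individually, but these can add up. We represent them by a *fringe*: a set $Y\subseteq\{t\notin S:o_t(S)>0\}$ with signs $\xi^i_t\in\{\pm1\}$ for $t\in Y$ and $1\le i\le k$. Define
$$z^i=\sum_{t\in Y}\xi_t^i\frac{P_Sb_t}{\sqrt{o_t(S)}},\qquad\Gamma=\sum_{t\in Y}\Big(k+\log\frac1{o_t(S)}\Big),\qquad R=\sum_{i=1}^k\Big\|\sum_{t\in S}\ell_tx_t^ib_t+z^i\Big\|^2 .$$
Clusters and fringes are defined without reference to the random vectors $x^i$. Only $R$ depends on them.

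**Lemma 3.7.** *There is $\tau=\tau(k,\alpha,\sigma)>0$ such that the following holds for every $F_0>0$. With probability at least $1-ne^{-\beta F_0}$, no cluster and fringe satisfy*
$$F\ge F_0\quad\text{and}\quad|S|+\Gamma+R\le\tau F.\tag{7}$$

*Proof.* Fix a cluster, and let $N$ be the matrix with columns $\ell_tb_t$ for $t\in S$. We bound $\Delta=\det(I+N^\top N)$ from below in two ways.

First, put $\ell_t=0$ outside $S$. By the Cauchy–Binet formula,
$$\Delta=\det\Big(\sum_t(1+\ell_t^2)b_tb_t^\top\Big)=\sum_B(\det b_B)^2\prod_{t\in B}(1+\ell_t^2).$$
The numbers $(\det b_B)^2$ form a probability distribution under which $t\in B$ has probability $\|b_t\|^2\ge\alpha$. Jensen's inequality gives $\Delta\ge e^{2\alpha F}$.

Second, $\Delta$ is at least the principal minor of $N^\top N$ on $W$. For $t\in W$, the squared distance of $b_t$ from the span of its predecessors is at least $\alpha/2$. Hence $\Delta\ge(\alpha/2)^{|S|}e^{2F_W}$.

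Given the past, the density of $(x^i_t)_{t\in S}$ at a point $x$ is at most $(e/\sigma)^{|S|}e^{-\|x\|^2}$. For every $z$,
$$\int e^{-\|x\|^2-\|Nx+z\|^2}dx\le\pi^{|S|/2}\Delta^{-1/2}.$$
Conditioning successively on the $k$ vectors gives, for every fringe, $\mathbb E\,e^{-R}\le(e\sqrt\pi/\sigma)^{k|S|}\Delta^{-k/2}$. Use the first bound on $\Delta^{-(k-2)/2}$ and the second on $\Delta^{-1}$. With $C_1=(2/\alpha)(e\sqrt\pi/\sigma)^k$, we get
$$\mathbb E\,e^{-R}\le C_1^{|S|}e^{-(1+3\beta)F-2F_W}.$$

By Markov's inequality, a given cluster and fringe satisfy (7) with probability at most $e^{\tau F-|S|-\Gamma}\,\mathbb E\,e^{-R}$. By (6),
$$\sum_{\text{fringes}}e^{-\Gamma}=\prod_{t\notin S}\big(1+2^ke^{-k}o_t(S)\big)\le e^{|S|}.$$
Set $\tau=\beta/\log(eC_1/\mu)$. Only clusters with $F\ge F_0$ and $|S|\le\tau F$ can satisfy (7). For such a cluster, the probability that some fringe satisfies (7) is at most
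$$e^{\tau F}C_1^{|S|}e^{-(1+3\beta)F-2F_W}\le e^{-\beta F_0}\cdot\mu^{|S|}e^{-(1+\beta)F-2F_W}.$$
Sum over clusters using Lemma 3.6, and then over the roots. □

*Proof of Theorem 3.4.* Set
$$F_0=\max\{1,\beta^{-1}\log(n/\delta)\},\qquad\theta=\min\Big\{\frac12,\frac{\tau}{22k}\Big\},$$
and put $\eta_0=e^{-F_0}$ and $\eta_*=\eta_0^2(\theta/2n)^{2/\theta}$. Then $\eta_*\ge(\delta/n)^C$ for a suitable $C(k,\alpha,\sigma)$.

Fix $x^1,\dots,x^k$, and suppose that some $w$ with $\|w\|_\infty=|w_s|=1$ has
$$\sum_i\Big\|\sum_tw_tx_t^ib_t\Big\|^2\le\eta_*^2.\tag{8}$$
We construct a cluster and a fringe that satisfy (7). By Lemma 3.7, this proves the theorem.

*Choosing a scale.* For $\eta\in(0,\eta_0]$, build $S(\eta)$ from $\{s\}$ by repeatedly adding any $t$ with $o_t(S')w_t^2\ge\eta^2$, where $S'$ is the current set. The result does not depend on the order, and it grows as $\eta$ decreases. Its members satisfy $|w_t|\ge\eta$. Let
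$$f(\eta)=\sum_{t\in S(\eta)}\log(|w_t|/\eta),\qquad\text{so that}\quad\log(1/\eta)\le f(\eta)\le n\log(1/\eta).$$
The function $\eta^\theta f(\eta)$ is upper semicontinuous and tends to 0 with $\eta$. From now on, let $\eta$ maximize it over $(0,\eta_0]$. Then
$$\eta_0^\theta\le\eta^\theta f(\eta)\le(2n/\theta)\,\eta^{\theta/2},$$
so $\eta\ge\eta_*$.

Write $S=S(\eta)$, $f=f(\eta)$ and $o_t=o_t(S)$. For $t\notin S$, let $q_t=\sqrt{o_t}\,|w_t|/\eta<1$. Targets with $q_t=0$ are omitted from the sums below. For $q\in(0,1]$, the set $S(q\eta)$ contains $S$ and every $t$ with $q_t\ge q$. By the choice of $\eta$,
$$q^{-\theta}f\ge f(q\eta)\ge f+|S|\log\frac1q+\sum_{t\notin S:\,q_t\ge q}\Big(\log\frac{q_t}q+\frac12\log\frac1{o_t}\Big).$$
Integrating over $q\in(0,1]$ gives
$$|S|+\sum_{t\notin S}q_t\Big(1+\frac12\log\frac1{o_t}\Big)\le\frac{\theta}{1-\theta}f\le2\theta f.\tag{9}$$

*The cluster.* Give $t\in S$ the label $\ell_t=\mathrm{sign}(w_t)\lceil|w_t|/\eta\rceil$. Let $W$ consist of the elements other than $s$ whose overlap was below $\alpha/2$ when they were added. This is a cluster, and $F\ge f\ge F_0$.

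*The fringe.* Put each $t\notin S$ in $Y$ independently with probability $q_t$. Draw independent signs $\xi_t^i$ with mean $\mathrm{sign}(w_t)x^i_t$. With expectations taken over this sampling only,
$$\mathbb E z^i=\eta^{-1}P_S\sum_{t\notin S}w_tx^i_tb_t.$$
Let $V=\sum_i\|z^i-\mathbb Ez^i\|^2$. By independence and (9), $\mathbb EV\le k\sum_{t\notin S} q_t\le2k\theta f$. Since $k\ge2$, (9) also gives $\mathbb E\Gamma\le2k\theta f$. Fix an outcome with $\Gamma+V\le4k\theta f$.

*The residual.* We have
$$\sum_{t\in S}\ell_tx_t^ib_t+z^i=\frac1\eta P_S\sum_{t\in T}w_tx_t^ib_t+\sum_{t\in S}\Big(\ell_t-\frac{w_t}\eta\Big)x_t^ib_t+(z^i-\mathbb Ez^i).$$
Summed over $i$, the squared norms of the first terms are at most 1, by (8). Those of the second terms are at most $k|S|$, because the matrix with columns $b_t$ has operator norm 1. Thus $R\le3(1+k|S|+V)$. Using $1\le|S|\le2\theta f$,
$$|S|+\Gamma+R\le(4+3k)|S|+3(\Gamma+V)\le22k\theta f\le\tau F.$$
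This is (7). □

**Remark 3.8.** With only $\lceil\gamma\rceil+2$ strategies, Theorem 3.1 holds with $n^{C\log n}\delta^{-C}$ in place of $(n/\delta)^C$. To see this, take $k=g+1$, keep $\alpha=1/(g+\frac12)$, and define $\beta$ by $k\alpha=1+3\beta$. Call every labeled set containing $s$ a cluster, with $W=\emptyset$. Lemma 3.6 then holds by direct summation with $\mu=\Theta(1/n)$. In Lemma 3.7, use only the first bound on $\Delta$. The rest is unchanged, with $\tau$ and $\theta$ of order $1/\log n$.

### 3.3 Polynomial Utility Functions

Now let the utilities be polynomials of degree at most $d\ge1$. Strategies *identify* an attacker if every attacker in this class that has the same exact responses to them has the same response to every $p\in\mathcal P$.

**Theorem 3.9.** *If $k<d\gamma$, then no $k+1$ strategies identify any attacker. If $k\ge d\gamma$, then almost every tuple of $k+1$ strategies identifies every attacker.*

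In particular, the number of strategies in Theorem 3.2 is optimal for every family. For single-target attacks with $n>d$, the count is $d+2$. Haghtalab et al. [2016] use $2d+1$ strategies in that case, for which they also give a sample bound.

*Proof.* Consider tuples $h=(h_t)_{t\in T}$ of polynomials of degree at most $d$ with $h_t(p^0_t)=0$, and the linear system
$$Ah(p^i)=0,\qquad i=1,\dots,k.\tag{10}$$

Suppose that (10) has only the zero solution, and that $u$ and $u'$ respond alike to $p^0,\dots,p^k$. Then $h=(u-u')-(u-u')(p^0)$ solves (10). So $u-u'$ is a constant vector in the kernel of $A$, and the attackers agree everywhere.

Conversely, let $h\ne0$ solve (10). For every $u$, the attackers $u$ and $u+h$ respond alike to $p^0,\dots,p^k$. They cannot agree on an open set, since differentiating $Ah(p)=0$ would give $h_t'(p_t)A_t=0$ for every target, and hence $h=0$.

If $k<d\gamma$, choose $J\subseteq T$ with $d|J|>k\,r(J)$. The tuples supported on $J$ form a space of dimension $d|J|$, on which (10) has rank at most $k\,r(J)$. A nonzero solution exists.

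If $k\ge d\gamma$, apply the matroid partition theorem to $d$ copies of each target's column. It gives independent sets $I_1,\dots,I_k$ that contain each target exactly $d$ times in total. Take $p^0$ in the interior of $\mathcal P$. Let $p^i$ differ from $p^0$ only on $I_i$, in such a way that each target takes $d+1$ distinct coverage values overall. For a solution $h$ of (10), the vector $h(p^i)$ has independent support, so it is zero. Each $h_t$ then has $d+1$ roots, and $h=0$.

Write (10) in the basis $(x-p_t^0)^j$, $1\le j\le d$. Its maximal minors are polynomials in the strategies. We have shown that one of them is not identically zero, so it is nonzero almost everywhere. □

### 3.4 Networks

A *network* is an acyclic directed multigraph with a source and a sink, in which every edge lies on a path from source to sink. The sites are its edges and the attacks are these paths. A checkpoint at a vertex is modeled by splitting the vertex into an edge. The single-target game is the network of $n$ parallel edges.

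Here $Z$ is the space of circulations. Differences of paths are circulations. Conversely, the average of all paths is a strictly positive unit flow, and after adding a small circulation it still decomposes into paths. Therefore $\kappa=1$. Counting the dimensions of cycle spaces gives
$$r(J)=|J|-\mathrm{comp}(J)+1,\tag{11}$$
where $\mathrm{comp}(J)$ is the number of components of the underlying undirected graph after deleting $J$.

Condition (3) holds if each edge $e$ is used with probability $f_e\ge\rho$. Indeed, $D^p$ is the law of a Markov chain on the vertices. For $v\in Z$, let $\phi(x)$ be the expected sum of $v$ along the rest of the path from vertex $x$. The terms $v_e+\phi(y)-\phi(x)$, over successive edges $e=(x,y)$ of the path, are martingale differences. So
$$\mathrm{Var}\langle v,a\rangle=\sum_{e=(x,y)}f_e\big(v_e+\phi(y)-\phi(x)\big)^2\ge\rho\|v\|^2,$$
because circulations are orthogonal to potential differences.

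Call a network *nondegenerate* if no target is on every path and no two targets $s,t$ are perfectly correlated, meaning that $a_s=a_t$ for all paths or $a_s=1-a_t$ for all paths. This says that every set of at most two targets is independent. By (11), no such set disconnects the graph.

**Corollary 3.10.** *Consider a nondegenerate network and a linear attacker who uses every edge with probability at least $\rho$ under each strategy played. Four designed strategies suffice for uniform learning from $\mathrm{poly}(n,1/\rho,1/\nu,1/\epsilon,1/\delta)$ attacks. For each fixed $\sigma$, so do any seven $(\nu,\sigma)$-perturbed strategies.*

*Proof.* Let $J\subseteq T$. If $\mathrm{comp}(J)=1$, then $r(J)=|J|$. Otherwise at least three edges of $J$ cross the boundary of each component, so $2|J|\ge3\,\mathrm{comp}(J)$ and $r(J)>|J|/3$. Thus $\lceil\gamma\rceil\le3$, and Theorems 3.1 and 3.2 apply. □

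By Theorem 3.9, four perturbed strategies identify the attacker almost surely. The next result shows that this can be statistically useless, so Theorem 3.1 needs at least one strategy beyond the minimum.

**Theorem 3.11.** *There is a constant $\sigma_0>0$ such that, for infinitely many $n$, some nondegenerate network with $T=E$ and $\mathcal P=[0,1]^n$ has the following properties.*

1. *No three strategies identify a linear attacker.*
2. *There are four strategies such that, after any change of their coordinates by at most $\sigma_0$, every estimator needs $2^{\Omega(n)}$ attacks to uniformly learn all linear attackers within $1/50$ with probability $2/3$. This holds even among attackers who use each edge with probability at least $1/5$ under all four strategies.*

*Proof.* Take a ladder with $M=10(2h+1)$ squares, where $h$ is large. Direct both rails from left to right, and the rungs alternately down and up, starting with down. Join the source to both left corners, both right corners to the sink, and the source directly to the sink.

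Without the last edge, the graph has no bridge and all its two-edge cuts separate the source from the sink. So the whole graph is 3-edge-connected, and hence nondegenerate. It has $n=3M+6$ and $r(E)=M+3$. Thus $\gamma>2$, and Theorem 3.9 gives part 1.

*The strategies.* Let $p^0\equiv1/2$, and write $x_e=(p^i_e-p^0_e)_{i=1}^3$. Set $x_e$ alternately to $(\frac14,0,0)$ and $(0,\frac14,0)$ on the rungs, to $(0,0,\frac14)$ on the lower rail, and to 0 outside the ladder. In a square with left rung $e$ and right rung $e'$, give the upper edge the vector $x_e/3+x_{e'}$ (a *growing* square) or $x_e+x_{e'}/3$ (a *shrinking* square). Divide the ladder into ten blocks. Each has $h$ growing squares, then $h$ shrinking squares, then one spare square of either kind.

Say that $w$ *balances* a face if the signed sum of $w_ex_e$ around it is zero. In a balanced square, the value of $w$ on the left rung determines the other three values. Moreover, $|w_{e'}|$ equals $3|w_e|$ in a growing square and $|w_e|/3$ in a shrinking one. By continuity, there is an absolute $\sigma_0\in(0,1/6]$ such that, after any perturbation of size $\sigma_0$, the values are still determined and these ratios are at least 2 and at most $1/2$. Fix such a perturbation.

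*A nearly invisible direction.* For each block, take the vector that is supported on its first $2h$ squares, balances them, and equals 1 on their middle rung. It is at most $2^{-h}$ in absolute value on the two end rungs, and the ten supports are disjoint.

The graph is planar, with three bounded faces besides the squares. Balancing these imposes nine linear equations, so some nonzero combination $w$ of the ten vectors balances them. Normalize it so that a coefficient of largest absolute value equals 1. Then $w_{e^*}=1$ on some rung $e^*$, and every bounded face is balanced up to $O(2^{-h})$.

A difference of two paths is a combination of bounded faces with coefficients at most $n$ in absolute value. Hence, for all paths $a,a'$ and all $i$,
$$|\langle w\circ(p^i-p^0),a-a'\rangle|=O(n^22^{-h}).\tag{12}$$

*Two attackers.* Send flow $1/2$ from the source to the upper left corner, $1/4$ along each other edge out of the source, and $1/4$ along each rung. Conservation then gives each edge flow $1/4$ or $1/2$. Let $c_e$ be the logarithm of the fraction of the flow at the tail of $e$ that continues along $e$. The attacker $u(p)=c$ uses each edge with probability equal to its flow.

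Let $u'(p)=c+w\circ(p-p^0)$. By (12), the responses of $u$ and $u'$ to each of the four strategies are within $2^{-\Omega(n)}$ in total variation. In particular, both use each edge with probability at least $1/5$.

Now raise the coverage of $e^*$ in $p^0$ by $1/3$. The odds of using $e^*$ are $1/3$ under $u$ and $\exp(1/3)/3$ under $u'$, so the two probabilities differ by more than $1/20$. An estimator that learns both attackers within $1/50$ distinguishes them, which takes $2^{\Omega(n)}$ attacks. □

### 3.5 Learning the Optimal Strategy

As in Haghtalab et al. [2016], uniform prediction yields a near-optimal commitment. Let the defender's known payoff be $v(p,a)\in[-1,1]$. It need not be additive, so it may, for instance, be the probability of at least one interception. Let $\mathcal V(p)$ and $\hat{\mathcal V}(p)$ be its expectations under $D^p$ and $\hat D^p$.

**Corollary 3.12.** *Under the hypotheses of Theorem 3.1 or 3.2, with probability at least $1-\delta$, every maximizer $\hat p$ of $\hat{\mathcal V}$ over $\mathcal P$ satisfies $\mathcal V(\hat p)\ge\sup_{p\in\mathcal P}\mathcal V(p)-4\epsilon$.*

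*Proof.* Uniform learning bounds the total variation distance between $D^p$ and $\hat D^p$ by $1-e^{-\epsilon}\le\epsilon$. So $|\mathcal V-\hat{\mathcal V}|\le2\epsilon$ everywhere. For every $p$, it follows that $\mathcal V(\hat p)\ge\hat{\mathcal V}(p)-2\epsilon\ge\mathcal V(p)-4\epsilon$. □

## 4 Discussion

The number of strategies needed to learn an additive logit attacker is governed by the density of a matroid, which can stay constant while the game grows. At the minimum number, the strategies may have to be chosen with care. With three more, and under the conditions of Theorem 3.1, random noise is enough.

The exponent in Theorem 3.1 is large, and we have not tried to optimize it. A defender who controls the deployments should prefer Theorem 3.2. Our results concern data requirements, and we make no claim about the cost of maximizing $\hat{\mathcal V}$.

Two questions remain open. On nondegenerate networks, the least number of perturbed strategies that guarantees polynomial sample complexity is five, six or seven, and we do not know which. We also do not know whether a constant number suffices there when the relative noise level $\sigma$ is inverse polynomial.
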